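# A Sharp $N\log N$ Lower Bound for Noise-Free SPSA with Any Deterministic Perturbation Sequence and Monotone Step-Sizes on Smooth Nonconvex Costs

Claude

*Autonomous unpublished manuscript*

Deterministic perturbation sequences were introduced into simultaneous perturbation stochastic approximation (SPSA) in order to speed it up. In this article, we determine the best worst-case guarantee that any such sequence can give. We study the two-simulation recursion with exact cost values, small perturbation sizes and monotone step-sizes fixed in advance. The cost is a possibly nonconvex function of $N$ parameters with an $L$-Lipschitz gradient and initial suboptimality at most $D$. Provided that $LD/\epsilon^2$ exceeds an absolute constant, we prove that *every* deterministic sequence, periodic or not, needs on the order of $N\log N\cdot LD/\epsilon^2$ iterations on some such cost to reach gradient norm $\epsilon$. Hadamard cycles attain this order and are therefore optimal up to an absolute constant. Random perturbations need only $O(NLD/\epsilon^2)$ iterations in expectation, as does a Hadamard cycle that is reshuffled before each pass.

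Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization; I.6.1 [**Simulation and Modeling**]: Simulation Theory

General Terms: Algorithms, Theory

Additional Key Words and Phrases: SPSA, deterministic perturbations, Hadamard matrices, lower bounds, random reshuffling

## 1. INTRODUCTION

The SPSA method of Spall [1992] evaluates a cost at two points along a perturbation direction and immediately moves along that direction. The directions are ordinarily random. Deterministic ones were considered by Sandilya and Kulkarni [1997] and by Bhatnagar et al. [2003], who were guided by an analogy with quasi-Monte Carlo integration. The latter authors proposed lexicographic and Hadamard cycles and found that both often outperformed random perturbations in experiments. They left open whether other constructions would do better, whether the order within a cycle should be randomized, and how far the analogy extends. Further constructions, with finite-time bounds for particular sequences, appear in Prashanth et al. [2020].

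We answer the first two questions in the worst-case sense. Our setting is the two-simulation recursion with exact cost values and small perturbation sizes. The cost may be nonconvex, its gradient is $L$-Lipschitz, and its initial suboptimality is at most $D$. The main result is Theorem 3.7. Suppose that $LD/\epsilon^2$ exceeds an absolute constant. Then, for every perturbation sequence and every monotone step-size sequence fixed in advance, there is a cost on which the gradient norm stays above $\epsilon$ for
$$\Omega\left(N\log N\cdot LD/\epsilon^2\right)$$
iterations. The perturbations need not be periodic, orthogonal or even sign vectors. Hadamard cycles with a suitable constant step-size match this bound, while independent perturbations and reshuffled Hadamard cycles avoid the factor $\log N$. The result plays a role like that of the theorem of Schmidt [1972] in quasi-Monte Carlo theory, where a logarithm seen in the standard constructions is shown to be unavoidable for all sequences.

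The closest earlier results concern coordinate descent. Oswald [1994] showed that cyclic relaxation on quadratics can lose logarithmic factors in the dimension, and Oswald and Zhou [2017] removed these factors by shuffling. Sun and Hong [2015] obtained logarithmic upper bounds for a wider family of quadratic problems. Sun and Ye [2021] proved a polynomial gap between cyclic and randomized coordinate descent with coordinatewise step-sizes, and asked whether every deterministic variant is slower than the randomized one. Xiao et al. [2019] treated two further orders. The lower bounds in these works use quadratics tailored to specified orders. We allow arbitrary directions in arbitrary order, and use the larger class of smooth nonconvex costs.

There are also recent lower bounds on the number of function values needed by arbitrary deterministic methods [Wu et al. 2026; Peng et al. 2026]. Bounds of that kind cannot give our logarithm. Finite-difference gradient descent is deterministic and needs only $O(NLD/\epsilon^2)$ values, because it holds the parameter still while it measures. The logarithm arises when an algorithm moves after every measurement and its future directions are predictable.

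Our hard cost is the sum of two parts. The first is a gentle slope, along which the algorithm moves. The second has a large gradient along the trajectory but vanishes at every point that the algorithm evaluates. Its gradient must turn so as to stay orthogonal to the current perturbation. Since the perturbations are known in advance, this turning can be divided among on the order of $\log N$ timescales, which reduces the curvature required by the same factor. Hiding a function from the query points is a classical device [Nemirovski and Yudin 1983]; the contribution here is the multiscale construction for an arbitrary sequence.

Section 2 gives the framework and the upper bounds. Section 3 constructs the hard cost and proves the lower bound. Section 4 compares the algorithms, and Section 5 lists the questions that remain.

## 2. ALGORITHMS WITH HADAMARD AND RANDOMIZED PERTURBATIONS

Let $N\ge2$ and $J:\mathbb R^N\to\mathbb R$. Norms are Euclidean, and $\log$ has base 2. We consider
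$$\theta(n+1)=\theta(n)-a(n)\,\frac{J(\theta(n)+\delta_n\Delta(n))-J(\theta(n)-\delta_n\Delta(n))}{2\delta_n}\,\Delta(n),\qquad n\ge0,\tag{1}$$
where $\|\Delta(n)\|=\sqrt N$. For sign vectors, $1/\Delta_i(n)=\Delta_i(n)$. Thus (1) is recursion (12) of Bhatnagar et al. [2003] without the projection. It describes the slower timescale of their algorithm when the faster one has averaged the simulation output exactly. Given $\epsilon>0$, our performance measure is
$$\tau=\inf\{n\ge0:\|\nabla J(\theta(n))\|\le\epsilon\}.$$

We use three assumptions.

**(A1)** $\nabla J$ is $L$-Lipschitz, and $J(\theta(0))-\inf J\le D$.

**(A2)** The perturbation sizes are fixed in advance and satisfy $0<\delta_n\le\epsilon/(8LN)$.

**(A3)** The step-sizes $a(n)>0$ are fixed in advance, and the time axis can be divided into at most $M$ intervals on each of which they are monotone.

Assumption (A2) keeps the finite-difference error below the required accuracy. Constant step-sizes and the usual choices $\hat a/(n+1)^\alpha$ satisfy (A3) with $M=1$. No upper bound is placed on the step-sizes.

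Put $u_n=\Delta(n)/\sqrt N$, $\gamma_n=Na(n)$ and $r_n=\sqrt N\delta_n$. Then (1) becomes
$$\theta(n+1)=\theta(n)-\gamma_nd_nu_n,\qquad d_n=\frac{J(\theta(n)+r_nu_n)-J(\theta(n)-r_nu_n)}{2r_n}.\tag{2}$$
Let $e_n=d_n-u_n^T\nabla J(\theta(n))$. Under (A1)–(A2), Taylor's inequality gives $|e_n|\le Lr_n/2\le\epsilon/(16\sqrt N)$ and
$$J(\theta(n))-J(\theta(n+1))\ge\gamma_nd_n(d_n-e_n)-\tfrac12L\gamma_n^2d_n^2.\tag{3}$$

### 2.1 Algorithms SPSA-2H, SPSA-2S and SPSA-2R

Let $p=\lceil\log N\rceil$ and $P=2^p<2N$. As in Bhatnagar et al. [2003], select $N$ columns of a Hadamard matrix of order $P$ and use the $P$ resulting rows as perturbations.

- **SPSA-2H** visits these rows cyclically, in any fixed order, with $\gamma_n=1/(2pL)$.
- **SPSA-2S** visits them in a fresh, uniformly random order in each cycle, with $\gamma_n=1/(2L)$.
- **SPSA-2R** uses independent uniform sign vectors, with $\gamma_n=1/L$.

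Index the iterations of one cycle of SPSA-2H or SPSA-2S by $i=0,\dots,P-1$. Write $g_i$ for the gradient at iteration $i$, and $d,e\in\mathbb R^P$ for the vectors of the $d_i$ and $e_i$. Then $\|e\|\le\epsilon/10$. Since $\sum_iu_iu_i^T=(P/N)I$, we have
$$\|z\|^2\le\sum_i(u_i^Tz)^2\le2\|z\|^2,\qquad\Big\|\sum_it_iu_i\Big\|^2\le2\sum_it_i^2\tag{4}$$
for all $z$ and $t$. By (3), a cycle with constant $\gamma\le1/(2L)$ decreases $J$ by at least
$$\gamma\left(\tfrac34\|d\|^2-\tfrac{\epsilon}{10}\|d\|\right).\tag{5}$$

### 2.2 Convergence Analysis of SPSA-2H

The proof below applies dyadic splitting to gradient differences. This is the Rademacher–Menshov device, which Oswald [1994] used for matrices.

**THEOREM 2.1.** *Under* (A1)–(A2), *SPSA-2H satisfies $\tau\le40N\lceil\log N\rceil LD/\epsilon^2$.*

PROOF. Let $i_l$ be $i$ rounded down to a multiple of $2^l$. Then $g_i-g_0=\sum_{l=0}^{p-1}(g_{i_l}-g_{i_{l+1}})$.

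Fix $l$ and a dyadic interval of length $2^{l+1}$. On its first half, the $l$th summand is zero. On its second half, this summand is a single vector. By (4), the squared norm of that vector is at most $2L^2\gamma^2\sum d_j^2$, where $j$ ranges over the first half. Applying (4) again and adding over the intervals,
$$\sum_i\big(u_i^T(g_{i_l}-g_{i_{l+1}})\big)^2\le4L^2\gamma^2\|d\|^2.$$
Since $u_i^Tg_0=d_i-e_i-u_i^T(g_i-g_0)$, the triangle inequality gives
$$\|g_0\|\le\|d\|+\|e\|+2pL\gamma\|d\|\le2\|d\|+\epsilon/10.$$
If $\|g_0\|>\epsilon$, then $\|d\|\ge0.45\epsilon$, and (5) is at least $\gamma\epsilon^2/10$. There can be at most $20pLD/\epsilon^2$ initial cycles of this kind. □

### 2.3 Convergence Analysis of SPSA-2R and SPSA-2S

The first bound below is of a standard type [Ghadimi and Lan 2013; Nesterov and Spokoiny 2017]. The second is a nonlinear counterpart of the shuffling result of Oswald and Zhou [2017].

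**THEOREM 2.2.** *Under* (A1)–(A2), *SPSA-2R satisfies $E[\tau]\le3NLD/\epsilon^2$, and SPSA-2S satisfies $E[\tau]\le108NLD/\epsilon^2$.*

PROOF. For SPSA-2R, the right side of (3) equals $\big((u_n^T\nabla J(\theta(n)))^2-e_n^2\big)/(2L)$. On $\{\tau>n\}$, its conditional mean is at least $\epsilon^2/(3LN)$. Summing the expected decreases up to time $\tau$ proves the first bound.

For SPSA-2S, condition on the history before a cycle. At iteration $i<P/2$, the next row is uniform among at least $P/2$ unused rows. Hence, by (4),
$$E\big(u_i^T(g_i-g_0)\big)^2\le\frac4P\,E\|g_i-g_0\|^2\le\frac8P\,L^2\gamma^2S^2,\qquad S^2:=E\|d\|^2.$$
Also $E\sum_{i<P/2}(u_i^Tg_0)^2\ge\|g_0\|^2/2$. Minkowski's inequality gives
$$\|g_0\|/\sqrt2\le S+\epsilon/10+2L\gamma S=2S+\epsilon/10.$$
If $\|g_0\|>\epsilon$, then $S\ge0.3\epsilon$, and the mean of (5) is at least $\epsilon^2/(54L)$. The expected number of initial cycles of this kind is therefore at most $54LD/\epsilon^2$. □

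## 3. A CONSTRUCTION OF HARD COSTS FOR ARBITRARY DETERMINISTIC PERTURBATIONS

We first work in normalized units. Fix a horizon $T\ge1$, unit vectors $u_n$, radii $0<r_n\le N^{-1/2}$, and step-sizes $\gamma_n$ with at most $M$ monotone pieces. Write $x_n$ for the iterates of (2), starting from $x_0=0$. We construct a cost with the following properties, where $c_1\le1\le C_1$ are positive absolute constants.

**(P.1)** $\nabla J$ is $C_1$-Lipschitz.

**(P.2)** $\|\nabla J(x_n)\|\ge c_1$ for $0\le n\le T$.

**(P.3)** $J(0)-\inf J\le C_1\big(M+T/(N\log N)\big)$.

Until Section 3.4, we assume that $N\ge N_0$, a sufficiently large absolute constant. The letter $C$ denotes absolute constants whose value may change. Set
$$\ell=\lceil N^{0.99}\rceil,\qquad\Lambda=\lfloor0.01\log N\rfloor,\qquad W=\ell\lceil N^{0.1}\rceil,$$
so that $2W\le N^{1.1}$. A *block* is a time interval $[j\ell,(j+1)\ell)$, and a *window* is a time interval $[jW,(j+2)W)$, for an integer $j\ge0$. Each block lies in one or two windows. For an interval $I$ of times, let
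$$K_I=\sum_{i\in I}u_iu_i^T,$$
and let $\Pi_I$ be the orthogonal projection onto the span of $\{u_i:i\in I\}$.

We use Gaussian concentration in its usual form. If $\xi$ is centered Gaussian with covariance $I/N$ and $f$ is $\kappa$-Lipschitz, then $\operatorname{Var}f(\xi)\le\kappa^2/N$ and
$$\Pr\big(|f(\xi)-Ef(\xi)|>t\big)\le2e^{-Nt^2/(2\kappa^2)}.$$
An event is called *overwhelming* if its failure probability is $O(N^{-A})$ for every fixed $A$, uniformly in the given sequences. An intersection of polynomially many such events is overwhelming. For a fixed projection $\Pi$ of rank at most $R$, where $R\ge N^{0.6}$, the event $\|\Pi\xi\|^2\le2R/N$ is overwhelming.

### 3.1 The Direction of the Slope

The perturbations in a block may be well spread out, or they may cluster near a small subspace. We need a slope direction $w$ that produces movement in both cases.

For a window $\mathcal W$, let $V$ be the span of the eigenvectors of $K_{\mathcal W}$ with eigenvalues greater than $\sqrt N$. Since $\operatorname{tr}K_{\mathcal W}\le N^{1.1}$, we have $\dim V\le N^{0.6}$. Write $w=v+v'$ with $v\in V$ and $v'\perp V$. A block $B$ is *good* for $w$ if the following conditions hold for every window $\mathcal W$ containing it. Otherwise it is *bad*.

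**(G1)** $\|v\|\le2N^{-0.2}$, and $\|\Pi_Iw\|^2\le2|I|/N$ for all intervals $I\subset\mathcal W$ with $|I|\ge\ell$.

**(G2)** $|v^TK_Iv'|\le N^{-0.2}(v^TK_Iv)^{1/2}$ for all intervals $I\subset\mathcal W$.

**(G3)** Either $w^TK_Bw\ge\ell/(8N)$ or $v^TK_Bv\ge N^{-0.05}$.

Every good block satisfies
$$w^TK_Bw\ge\tfrac12N^{-0.05}.\tag{6}$$
This is immediate in the first case of (G3). In the second case, it follows from (G2) and $w^TK_Bw\ge v^TK_Bv-2|v^TK_Bv'|$.

**LEMMA 3.1.** *There is a vector $w$ with $\frac12\le\|w\|\le2$ and $\sum_{n<T}(u_n^Tw)^2\le4T/N$ for which at most $C(1+T/N^{1.01})$ bad blocks begin in $[0,T]$.*

PROOF. Take $w$ centered Gaussian with covariance $I/N$. Fix a block and a window containing it. Then $v$ and $v'$ are independent, and (G1) is overwhelming. Let $\Pi'$ be the projection onto $V^\perp$. For $I\subset\mathcal W$,
$$\|K_I^{1/2}\Pi'\|^2\le\|\Pi'K_{\mathcal W}\Pi'\|\le\sqrt N.\tag{7}$$
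Given $v$, the variable $v^TK_Iv'$ is thus centered Gaussian with variance at most $N^{-1/2}v^TK_Iv$. Hence (G2) is overwhelming.

For (G3), suppose first that $\operatorname{tr}(\Pi'K_B)\ge\ell/2$. Given $v$, the norm $\|K_B^{1/2}(v+v')\|$ has second moment at least $\ell/(2N)$. By (7), it is an $N^{1/4}$-Lipschitz function of $v'$. Its fluctuations therefore have scale $N^{-1/4}$, and the first case of (G3) is overwhelming.

Otherwise $Z=v^TK_Bv$ has mean at least $\ell/(2N)$. Write $Z/EZ=\sum_j\alpha_j\xi_j^2$, with independent standard normal $\xi_j$ and nonnegative weights summing to one. For $t>0$,
$$\Pr(Z\le tEZ)\le e^{1/2}E\,e^{-Z/(2tEZ)}=e^{1/2}\prod_j(1+\alpha_j/t)^{-1/2}\le\sqrt{et}.$$
Taking $t=2N^{-0.04}$ shows that the second case of (G3) fails with probability at most $CN^{-0.02}$.

The expected number of bad blocks beginning in $[0,T]$ is therefore at most $CN^{-0.02}(1+T/\ell)$. Also $E\sum_{n<T}(u_n^Tw)^2=T/N$. Each of these two variables exceeds four times its mean with probability at most $1/4$, and the bounds on $\|w\|$ are overwhelming. A suitable $w$ exists. □

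### 3.2 The Visible Part of the Cost

Fix this $w$. We choose a slope of about $1/(\Lambda\gamma_n)$ at time $n$. Near certain exceptional times we raise it to one, so that no hidden gradient is needed there.

Divide $(0,\infty)$ into half-open cells at the points $N^{3-j/100}$, $j=0,\dots,301$. Let $\mathcal E\subset\{0,\dots,T\}$ consist of:

- the time $T$ and all multiples of $N^2$, including zero;
- the first time of each bad block;
- each $n\ge1$ for which $\gamma_{n-1}$ and $\gamma_n$ lie in different cells.

Then $|\mathcal E|\le C(M+T/N^{1.01})$. Define
$$b_n=\begin{cases}1,&n\in\mathcal E,\\ \min\big\{1,\max\{1/(\Lambda\gamma_n),\,N^{-2}\}\big\},&n\notin\mathcal E.\end{cases}$$
A time is *marked* if $b_n=1$. At an unmarked time, $\gamma_nb_n\ge1/\Lambda$. Piecewise monotonicity gives
$$\sum_{n<T}|b_{n+1}-b_n|\le2M+2|\mathcal E|.\tag{8}$$

For $y=(y_0,\dots,y_T)$, define
$$\sigma(t)=\max_{0\le n\le T}b_ne^{-|t-y_n|},\qquad F(x)=-\int_0^{w^Tx}\sigma(t)\,dt.$$
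We have $0<\sigma\le1$, and $\ln\sigma$ is 1-Lipschitz. In particular, $\nabla F$ is 4-Lipschitz. Recursion (2) applied to $F$ reads
$$x_{n+1}=x_n+k_n(u_n^Tw)u_n,\qquad k_n=\gamma_n\bar\sigma_n,\tag{9}$$
where $\bar\sigma_n=\frac12\int_{-1}^1\sigma(w^Tx_n+t\,r_nu_n^Tw)\,dt$.

**LEMMA 3.2.** *One can choose $y$ so that the iterates* (9) *satisfy $w^Tx_n=y_n$ for all $n\le T$. For this choice, $0=y_0\le\dots\le y_T$ and*
$$F(0)-\inf F\le C\big(M+T/(N\Lambda)\big).$$

PROOF. For any $y$, (9) gives
$$0\le w^Tx_{n+1}-w^Tx_n\le\gamma_n(u_n^Tw)^2.\tag{10}$$
Hence $y\mapsto(w^Tx_n)_{n\le T}$ is a continuous map of the cube $[0,4\sum_{n<T}\gamma_n]^{T+1}$ into itself. Brouwer's theorem supplies a fixed point, which is nondecreasing by (10).

Let $t\in[y_n,y_{n+1}]$. Bound each $b_j$ by $b_n$ plus the absolute increments between times $j$ and $n$. Since $y$ is nondecreasing, this gives
$$\sigma(t)\le b_n\max\{e^{-(t-y_n)},e^{-(y_{n+1}-t)}\}+\sum_{i<T}|b_{i+1}-b_i|\,e^{-|t-y_{i+1}|}.$$
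For $t\ge y_T$, we have $\sigma(t)\le e^{-(t-y_T)}$. Therefore
$$F(0)-\inf F=\int_0^\infty\sigma\le1+\sum_{n<T}b_n\min\{y_{n+1}-y_n,2\}+2\sum_{i<T}|b_{i+1}-b_i|.\tag{11}$$
A time in $\mathcal E$ contributes at most 2 to the first sum. At any other time, either $\gamma_nb_n\le1/\Lambda$ or $b_n=N^{-2}$. By (10), its contribution is at most $(u_n^Tw)^2/\Lambda+2N^{-2}$. Lemma 3.1 and (8) complete the proof. □

From now on, $y$, $F$ and the iterates are fixed. Since $\ln\sigma$ is 1-Lipschitz,
$$k_n=\gamma_n\sigma(y_n)e^{\eta_n},\qquad|\eta_n|\le N^{-1/2}|u_n^Tw|.\tag{12}$$
Thus $k_n\ge\gamma_nb_n/2$, and $k_n\ge1/(2\Lambda)$ at unmarked times. The next lemma shows that the trajectory does not come back close to itself between marked times.

**LEMMA 3.3.** *Suppose that $0\le j<n\le T$, that $n-j\ge3\ell$, and that no time in $[j,n]$ is marked. Then*
$$\|x_n-x_j\|\ge\frac1{70\Lambda}\sqrt{\frac{\min\{n-j,N\}}N}.$$

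PROOF. If $y_n-y_j\ge1$, then $\|x_n-x_j\|\ge1/2$. Assume therefore that $y_n-y_j<1$, and put $I=[j,n)$.

The interval $I$ contains at least $|I|/(3\ell)$ complete blocks, all of them good. By (6), each increases $y$ by at least $N^{-0.05}/(4\Lambda)$. Hence $|I|\le12\Lambda\ell N^{0.05}\le W$, and $I$ lies in a window. We use (G1)–(G3) for this window.

*Case 1: every complete block in $I$ satisfies the first case of* (G3). Then $w^T(x_n-x_j)\ge|I|/(48\Lambda N)$. Since $x_n-x_j$ lies in the range of $\Pi_I$, (G1) gives
$$\|x_n-x_j\|\ge\frac{w^T(x_n-x_j)}{\|\Pi_Iw\|}\ge\frac1{70\Lambda}\sqrt{|I|/N}.$$

*Case 2: some complete block satisfies the second case of* (G3). Then $Z:=v^TK_Iv\ge N^{-0.05}$. We first bound the variation of $k_i$ on $I$.

All the $\gamma_i$, $i\in I$, lie in one cell. It is not the lowest cell, because $\gamma_i>1/\Lambda>N^{-0.01}$. It is not the highest cell either: there $k_i\ge N/2$, and one good block would increase $y$ by more than one. These step-sizes therefore differ by a factor of at most $N^{0.01}$.

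We also need the step-sizes to be monotone on $I$. To ensure this, we include in $\mathcal E$, from the outset, the first time of each of the $M$ monotone pieces. This leaves the bound on $|\mathcal E|$, inequality (8) and Lemma 3.2 unchanged.

Next, $\sum_{i\in I}(u_i^Tw)^2\le2\Lambda(y_n-y_j)\le2\Lambda$. By (12) and the Cauchy–Schwarz inequality,
$$\sum_{i\in I}|\eta_i|\le N^{-1/2}\sqrt{2\Lambda W}\le N^{0.05}\sqrt\Lambda.$$
The total variation of $\ln\sigma(y_i)$ on $I$ is at most one. It follows that $\ln k_i$ has total variation at most $N^{0.06}$. Also $\max_Ik_i\le3N^{0.01}k_*$, where $k_*=\min_Ik_i$. Consequently,
$$k_{n-1}+\sum_{i=j}^{n-2}|k_{i+1}-k_i|\le N^{0.08}k_*.$$
By (G2), every initial partial sum of $(u_i^Tv)(u_i^Tv')$ on $I$ has absolute value at most $N^{-0.2}\sqrt Z$. Summation by parts now gives
$$v^T(x_n-x_j)=\sum_{i\in I}k_i(u_i^Tv)^2+\sum_{i\in I}k_i(u_i^Tv)(u_i^Tv')\ge k_*\big(Z-N^{-0.12}\sqrt Z\big)\ge\frac{N^{-0.05}}{4\Lambda}.$$
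Since $\|v\|\le2N^{-0.2}$, we obtain $\|x_n-x_j\|\ge N^{0.15}/(8\Lambda)\ge1$. □

### 3.3 The Hidden Part of the Cost

A *segment* is a maximal interval of unmarked times in $[0,T]$. It contains fewer than $N^2$ times. On each segment, we construct a vector that stays orthogonal to the current perturbations and changes slowly. The factor $1/\Lambda$ in part (b) below is the source of the logarithm.

**LEMMA 3.4.** *Let $S$ be a segment, and let $S^+$ be the real interval $[\min S-3\ell,\max S]$. Let at most $9N^4$ pairs $(s_j,z_j)\in S^+\times\mathbb R^N$ be given. There is a map $G:S^+\to\mathbb R^N$ such that:*

(a) *$G(s)^Tu_i=0$ whenever $i\ge0$ and $|i-s|\le6\ell$;*

(b) *$\displaystyle\|G(s)-G(s')\|\le\frac C{\Lambda\sqrt N}\min\Big\{\frac{|s-s'|}{\sqrt\ell},\sqrt{|s-s'|},\sqrt N\Big\}$;*

(c) *$\frac12\le\|G(s)\|\le2$ and $|w^TG(s)|\le\frac12\|w\|\,\|G(s)\|$;*

(d) *$|G(s_j)^Tz_j|\le N^{-1/4}\|z_j\|$ for each given pair.*

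PROOF. Let $m$ range over the $\Lambda$ scales $\ell,2\ell,\dots,2^{\Lambda-1}\ell$, all of which are at most $N$. For an integer $a$, let $\Pi_{m,a}$ be the projection onto the span of $\{u_i:i\ge0,\ |i-am|\le7m\}$. Its rank is at most $15m$. Define
$$\psi_{m,a}(s)=(1-|s/m-a|)_+,\qquad Q(s)=\frac1\Lambda\sum_m\sum_a\psi_{m,a}(s)\,\Pi_{m,a}.$$
For each $m$, the functions $\psi_{m,a}$ sum to one. Thus $Q(s)$ is an average of orthogonal projections. If $|i-s|\le6\ell$, every projection with positive weight fixes $u_i$. Hence
$$G(s)=g-Q(s)g$$
satisfies (a) for every $g$.

Take $g$ centered Gaussian with covariance $I/N$. The following events are simultaneously overwhelming:

- $0.9\le\|g\|\le1.1$ and $|w^Tg|\le0.01\|w\|$;
- $\|\Pi_{m,a}g\|^2\le30m/N$ for all projections that have positive weight somewhere on $S^+$;
- property (d), because $G(s_j)^Tz_j$ is centered Gaussian with variance at most $\|z_j\|^2/N$.

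Fix such a $g$. Since $\sum_a|\psi_{m,a}(s)-\psi_{m,a}(s')|\le2\min\{1,|s-s'|/m\}$,
$$\|G(s)-G(s')\|\le\frac C{\Lambda\sqrt N}\sum_m\sqrt m\,\min\{1,|s-s'|/m\}.$$
Summing geometric series gives each of the three bounds in (b). Likewise $\|Q(s)g\|\le C/\Lambda\le0.01$, which gives (c). □

To turn these vectors into gradients, we use a dimension-free extension theorem. It is a special case of a theorem of Wells [1973]. The convex-envelope proof is that of Azagra et al. [2018], and we include it because we also need a lower bound on the extension.

**LEMMA 3.5.** *Let finitely many points $p\in\mathbb R^N$ carry vectors $\nu_p$ with $\|\nu_p\|\le2$. Suppose that, for some $A\ge1$ and all $p,q$,*
$$\|\nu_p-\nu_q\|\le A\|p-q\|,\qquad|\nu_p^T(q-p)|\le A\|p-q\|^2.\tag{13}$$
*Then there is a function $\phi\ge-1$ with $8A$-Lipschitz gradient such that $\phi(p)=0$ and $\nabla\phi(p)=\nu_p$ for all $p$.*

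PROOF. Put $f_p^\pm(x)=\nu_p^T(x-p)\pm4A\|x-p\|^2$. By (13),
$$\nu_p^T(x-p)-\nu_q^T(x-q)\le A\|p-q\|\,\|x-p\|+A\|p-q\|^2\le4A\big(\|x-p\|^2+\|x-q\|^2\big).$$
Thus $f_p^-\le f_q^+$ for all $p,q$. Let $\Psi$ be the convex envelope of $f=\min_qf_q^++4A\|\cdot\|^2$, and set $\phi=\Psi-4A\|\cdot\|^2$.

Each $f_p^-+4A\|\cdot\|^2$ is an affine minorant of $f$. Therefore $f_p^-\le\phi\le f_p^+$, which gives the required value and gradient at $p$. The convex function $4A\|\cdot\|^2-1$ is also a minorant of $f$, so $\phi\ge-1$.

Finally, $f-8A\|\cdot\|^2$ is concave, so $f(x+z)+f(x-z)-2f(x)\le16A\|z\|^2$. Translating the convex combinations that define $\Psi(x)$ by $\pm z$ proves the same inequality for $\Psi$. Hence $\phi+4A\|\cdot\|^2$ is convex and $\phi-4A\|\cdot\|^2$ is concave. This is equivalent to $\phi$ having an $8A$-Lipschitz gradient. □

The *sample points* are $x_n$ and $x_n\pm r_nu_n$ for $0\le n\le T$. Each sample point $p$ is labeled with its time $n(p)$. Let $Y=\{y_n:n\text{ is marked}\}$, and define the 2-Lipschitz cutoff
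$$\lambda(x)=\min\big\{1,(\operatorname{dist}(w^Tx,Y)-1)_+\big\}.$$
Since $|w^Tp-y_{n(p)}|\le2N^{-1/2}<1$, the cutoff vanishes at sample points with marked times.

**LEMMA 3.6.** *There is a function $\phi\ge-1$ with $C$-Lipschitz gradient that vanishes at all sample points and satisfies $\|\nabla F(x_n)+\nabla\phi(x_n)\|\ge e^{-2}/3$ for $0\le n\le T$.*

PROOF. *Step 1: a time variable that is Lipschitz in position.* Fix a segment, and consider only its sample points. Put $\rho=\sqrt{\ell/N}/(100\Lambda)$, so that $\rho\ge N^{-1/4}$. Call a pair *near* if its times differ by less than $3\ell$, and *far* otherwise. Lemma 3.3 and $r_n\le N^{-1/2}$ show that far pairs satisfy
$$\|p-q\|\ge\rho\sqr t{}\tag*{}$$
$$\|p-q\|\ge\rho\sqrt{\min\{|n(p)-n(q)|,N\}/\ell}>\rho.\tag{14}$$
Define
$$s(p)=\min\big\{n(q)+6\ell\|p-q\|/\rho:\ \|p-q\|\le\rho\big\}.$$
Every competing point $q$ is near $p$, and $p$ itself competes. Therefore $n(p)-3\ell<s(p)\le n(p)$, and every minimizer lies within distance $\rho/2$ of $p$.

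If $\|p-q\|\le\rho/2$, a minimizer for either point competes for the other. Hence $|s(p)-s(q)|\le6\ell\|p-q\|/\rho$. If $p,q$ are near and $\|p-q\|>\rho/2$, we use $|s(p)-s(q)|\le6\ell$. Thus all near pairs satisfy
$$|s(p)-s(q)|\le12\ell\|p-q\|/\rho.\tag{15}$$

*Step 2: pairs in one segment.* Apply Lemma 3.4 to all the pairs $(s(p),q-p)$, and set
$$\nu_p=\lambda(p)\,G(s(p)).$$
For a near pair, (15) and the first bound in (b) give $\|G(s(p))-G(s(q))\|\le C\|p-q\|$. Moreover, $q-p$ is a linear combination of vectors $u_i$ with $|i-s(p)|\le6\ell$. By (a), $G(s(p))^T(q-p)=0$.

For a far pair, $|s(p)-s(q)|\le2|n(p)-n(q)|$. The other two bounds in (b), together with (14), again give $\|G(s(p))-G(s(q))\|\le C\|p-q\|$. By (d) and (14),
$$|G(s(p))^T(q-p)|\le N^{-1/4}\|p-q\|\le\|p-q\|^2.$$
Since $0\le\lambda\le1$ and $\lambda$ is 2-Lipschitz, (13) holds within the segment with an absolute constant.

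*Step 3: all other pairs.* Carry out this construction on each segment, and set $\nu_p=0$ at marked times. Suppose that $p,q$ do not belong to a common segment. We claim that $\lambda(p),\lambda(q)\le2\|p-q\|$.

If either cutoff is zero, this follows from the Lipschitz property. Otherwise each of $w^Tp$ and $w^Tq$ lies strictly between the values $y_n$ at the two marked times bordering its own segment. A point of $Y$ then separates $w^Tp$ from $w^Tq$, which proves the claim. Hence $\|\nu_p\|,\|\nu_q\|\le4\|p-q\|$, and (13) holds for these pairs as well.

*Step 4: the gradient.* Let $\phi$ be given by Lemma 3.5. Then
$$\nabla F(x_n)+\nabla\phi(x_n)=-\sigma(y_n)w+\nu_{x_n}.$$
By (c), the squared norm of this vector is at least $(\sigma(y_n)^2+\lambda(x_n)^2)/8$. Either $\lambda(x_n)=1$, or $y_n$ is within distance 2 of $Y$. In the latter case, $\sigma(y_n)\ge e^{-2}$. □

### 3.4 The Lower Bound

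**THEOREM 3.7.** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge2$, let $L,D,\epsilon>0$, and fix $\theta(0)$. Let $\{\Delta(n)\}$ be any deterministic sequence with $\|\Delta(n)\|=\sqrt N$. Suppose that* (A2)–(A3) *hold with $M\le c_0LD/\epsilon^2$. Then there is a cost $J$ satisfying* (A1) *for which recursion* (1) *has*
$$\tau>c_0\,N\log N\cdot\frac{LD}{\epsilon^2}.$$

PROOF. We first verify (P.1–3) in normalized units. For $N\ge N_0$, take $J=F+\phi$. The function $\phi$ vanishes at every sample point. By induction, recursion (2) therefore produces the same iterates for $J$ as for $F$. Lemmas 3.2 and 3.6 give (P.1–3).

For $N<N_0$, take any unit vector $w$, set all $b_n=1$, and let $J=F$. The fixed-point argument and (11) still apply. They give $\|\nabla J(x_n)\|=1$ and $J(0)-\inf J\le1+2T$. Since $N$ is bounded, (P.1–3) hold after enlarging $C_1$.

It remains to rescale. Put
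$$\alpha=\frac{4C_1\epsilon^2}{c_1^2L},\qquad\beta=\frac{c_1L}{2C_1\epsilon},\qquad T=\Big\lfloor c_0N\log N\cdot\frac{LD}{\epsilon^2}\Big\rfloor.$$
Apply the normalized construction with
$$u_n=\Delta(n)/\sqrt N,\qquad\gamma_n=\alpha\beta^2Na(n),\qquad r_n=\beta\sqrt N\delta_n.$$
Assumption (A2) ensures that $r_n\le N^{-1/2}$. Call the resulting function $\tilde J$, and define
$$J(\theta)=\alpha\tilde J\big(\beta(\theta-\theta(0))\big).$$
The iterates of (1) for $J$ satisfy $\beta(\theta(n)-\theta(0))=x_n$. The gradient of $J$ has Lipschitz constant at most $\alpha\beta^2C_1=L$. Its norm at $\theta(n)$ is at least $\alpha\beta c_1=2\epsilon$ for every $n\le T$. Finally,
$$J(\theta(0))-\inf J\le\alpha C_1\Big(M+\frac T{N\log N}\Big)\le\frac{8C_1^2c_0}{c_1^2}\,D.$$
The choice $c_0=c_1^2/(8C_1^2)$ proves the theorem. □

**COROLLARY 3.8.** *Let $N\ge2$ and $LD/\epsilon^2\ge1/c_0$. Take the infimum over all deterministic perturbation sequences of norm $\sqrt N$, all monotone step-size sequences, and all perturbation sizes satisfying* (A2). *Then*
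$$\inf\ \sup_{J\text{ satisfying (A1)}}\tau=\Theta\big(N\log N\cdot LD/\epsilon^2\big),$$
*with absolute constants. SPSA-2H attains this order.*

PROOF. Combine Theorem 2.1 with Theorem 3.7 for $M=1$. □

## 4. DISCUSSION OF THE PERFORMANCE OF THE ALGORITHMS

Table I collects the results. The entry for the lexicographic cycle is elementary. Its first two components agree during the first $2^{N-2}$ iterations. For a quadratic cost depending only on $\theta_1-\theta_2$, the parameter does not move during that time.

Table I. Worst-Case Iteration Counts under (A1)–(A2), with Monotone Step-Sizes and $LD/\epsilon^2\ge1/c_0$

| Perturbations | Iterations to reach gradient norm $\epsilon$ |
|---|---|
| Any deterministic sequence | $\Omega(N\log N\cdot LD/\epsilon^2)$ |
| Hadamard cycle (SPSA-2H) | $\Theta(N\log N\cdot LD/\epsilon^2)$ |
| Lexicographic cycle | at least $2^{N-2}$ |
| Reshuffled Hadamard cycle (SPSA-2S) | $O(NLD/\epsilon^2)$ in expectation |
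| Independent signs (SPSA-2R) | $O(NLD/\epsilon^2)$ in expectation |

Longer cycles, orthogonal arrays of higher strength and low-discrepancy sequences all fall under Theorem 3.7. In this setting, none of them improves on the Hadamard cycle by more than a constant factor. The theorem also covers coordinate directions in any predetermined order, and a pseudorandom sequence whose seed is fixed before the cost is chosen. Reshuffling helps because a single cost cannot anticipate an order that has not yet been drawn.

These conclusions are consistent with the experiments of Bhatnagar et al. [2003]. Those experiments concern particular costs with simulation noise in dimension at most 30, and include one-simulation algorithms, which we have not studied. Our constant $c_0$ is very small, so Theorem 3.7 describes growth with the dimension and does not rank the algorithms at such sizes.

## 5. CONCLUSIONS

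We have determined, up to absolute constants, the best worst-case iteration count attainable by deterministic perturbations in two-simulation SPSA. The result assumes exact cost values, smooth nonconvex costs, small perturbation sizes, monotone step-sizes, and $LD/\epsilon^2$ above an absolute constant. Under these conditions, every deterministic sequence loses a factor of order $\log N$ against the guarantee for random perturbations. Hadamard cycles lose no more than this, and reshuffling them removes the loss.

Three questions remain open. First, our hard costs are nonconvex, and the proof does not give a bound for all sequences on convex costs. Second, the step-sizes may have up to $c_0LD/\epsilon^2$ monotone pieces, but we have not treated faster oscillation or step-sizes that depend on the measurements. Third, the construction relies on a predictable trajectory. It would be useful to know how much simulation noise is needed to remove the logarithm.
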